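# A short proof of asymptotic normality for the link estimator in single-index quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Yu and Yu (2010) state that the local linear estimator of the link in single-index quantile regression keeps its normal limit when the index is replaced by a root-$n$ consistent estimate. We give a short, self-contained proof, based on counting the observations between a line and the quantile curve. We assume that the joint density of index and response is continuous and positive at the point of interest. We also restrict the bandwidth $h$ and the covariates, since the printed statement is otherwise false. For bounded covariates we prove the limit when $nh^2\to\infty$ and $nh^5=O(1)$, and show that it can fail for every other admissible bandwidth sequence. For $h=n^{-1/5}$, six moments of the covariates suffice and no lower order does.

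*AMS subject classifications:* 62G08, 62G20

*Keywords:* Bahadur representation; Conditional quantile; Generated covariate; Local linear smoothing

## 1. Introduction

For $\tau\in(0,1)$, the single-index model takes the $\tau$th conditional quantile of a response $y$, given $\mathbf x\in\mathbb R^d$, to be

$$\theta_\tau(\mathbf x)=g_0(\mathbf x^\top\boldsymbol\gamma_0).\tag{1}$$

Wu, Yu and Yu [1] estimate $g_0$ by local linear quantile regression on a fitted index $\mathbf x^\top\hat{\boldsymbol\gamma}$. Their Theorem 1 says that, for root-$n$ consistent $\hat{\boldsymbol\gamma}$, this estimator has the same normal limit as when $\boldsymbol\gamma_0$ is known. Their Theorem 2 deduces the limit of the fitted quantile. These two results are our subject. Their Theorem 3, on the distribution of $\hat{\boldsymbol\gamma}$ itself, is not treated here.

For a known index the limit is due to Fan, Hu and Truong [2]; see also Yu and Jones [3]. The proof in [1] quotes that result, approximates two objective functions by quadratics, applies a lemma of Hjort and Pollard [4] to each, and compares the minimizers. It computes expectations as though $\hat{\boldsymbol\gamma}$ were nonrandom, and it assumes that estimating the index changes the sign of no residual.

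Kong and Xia [5] expand the local fit by means of the uniform Bahadur representation of Kong, Linton and Xia [6]. Their expansion is finer than ours, and their preprint assumes three derivatives of $g_0$ and $nh^4\to\infty$. Bücher, El Ghouch and Van Keilegom [7] treat censored responses. Mammen, Rothe and Schienle [8] use empirical process theory to handle general estimated covariates in mean regression.

Our proof works with a single subgradient. After rescaling, the observations near the point of interest are asymptotically uniform in the plane, and estimating the index barely moves them. The subgradient is a sum of centered signs plus a weighted count of the points between a line and the quantile curve. The count is asymptotically a weighted area, which is linear in the coefficients of the line. This gives the bias and the variance together. The known-index theorem is a special case of the result, and no Bahadur representation or quadratic approximation lemma is quoted. The tools are the inequalities of Markov and Hoeffding and Lindeberg's theorem.

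The individual devices are classical. Counting points near a quantile goes back to Bahadur [9], and trapping indicators in thin bands appears in Bickel [10] and Ruppert and Carroll [11]. Our one lemma is an elementary case of Dudley's chaining bound [12], and does the job of the entropy bounds in [8]. Locating a minimizer by monotonicity or convexity follows Jurečková [13] and Pollard [14].

Section 2 defines the estimator and Section 3 states the results. Section 4 shows why the statement in [1] needs restrictions, and Section 5 concludes. The Appendix contains the proofs.

## 2. The model and estimation

Let $(\mathbf x_i,y_i)$, $1\le i\le n$, be independent copies of $(\mathbf x,y)$ satisfying (1). Write $U=\mathbf x^\top\boldsymbol\gamma_0$ and $U_i=\mathbf x_i^\top\boldsymbol\gamma_0$. As in [1, Section 3.1], $\hat{\boldsymbol\gamma}$ is an estimator with

$$\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma_0\|=O_p(n^{-1/2}).\tag{2}$$

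It may depend on the sample in any way.

With $\rho_\tau(t)=|t|+(2\tau-1)t$, define $\hat g(u;h,\hat{\boldsymbol\gamma})=\hat a$, where $(\hat a,\hat b)$ is any minimizer of

$$\sum_{i=1}^n\rho_\tau\big(y_i-a-b(\mathbf x_i^\top\hat{\boldsymbol\gamma}-u)\big)\,K\Big(\frac{\mathbf x_i^\top\hat{\boldsymbol\gamma}-u}{h}\Big).\tag{3}$$

The fitted quantile at $\mathbf x_0$ is $\hat\theta_\tau(\mathbf x_0)=\hat g(\mathbf x_0^\top\hat{\boldsymbol\gamma};h,\hat{\boldsymbol\gamma})$. Throughout, the bandwidth is *admissible*, meaning that $h\to0$ and $nh\to\infty$.

## 3. Large sample properties

Fix a point $u$.

**Assumptions**

(i) $K\ge0$ is Lipschitz and compactly supported, with $\int K=1$ and $\int vK(v)\,dv=0$.

(ii) $U$ has a density $f_U$ that is continuous and positive at $u$.

(iii) Given $U=t$, the response has a density $f_y(\cdot\,|t)$, and $(y,t)\mapsto f_y(y|t)$ is continuous and positive at $(g_0(u),u)$.

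(iv) $g_0$ is twice differentiable at $u$.

(D) $E\|\mathbf x\|^6<\infty$ and $\max_{i\le n}\|\mathbf x_i\|=o_p(n^{1/2}h)$.

At an interior point, (i), (ii) and (iv) follow from the assumptions with the same numbers in [1]. Their (iii) lists continuity in $t$ only. That does not determine the number $f_y(g_0(u)|u)$ in the limit, and their Eqs. (27)–(28) use continuity in both arguments. We state this continuity explicitly and drop their domination conditions.

**Remark 1.** Condition (D) is absent from [1]. For bounded $\mathbf x$ it is equivalent to $nh^2\to\infty$. In general, a sixth moment gives $\max_i\|\mathbf x_i\|=o_p(n^{1/6})$. The second half of (D) is therefore automatic when $\liminf nh^3>0$, and in particular at the optimal rate $h\asymp n^{-1/5}$.

Put $p=f_U(u)f_y(g_0(u)|u)$, $\mu_2=\int v^2K(v)\,dv$, $\psi_i=\tau-I\{y_i<g_0(U_i)\}$, and

$$\beta(u)=\frac{g_0''(u)\mu_2}{2},\qquad \alpha^2(u)=\frac{\tau(1-\tau)\int K^2}{f_U(u)\,f_y(g_0(u)|u)^2}.$$

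**Theorem 1.** *Assume* (i)–(iv). *Assume also either* (2) *and* (D), *or* $\hat{\boldsymbol\gamma}=\boldsymbol\gamma_0$. *Then*

$$\hat g(u;h,\hat{\boldsymbol\gamma})-g_0(u)=\beta(u)h^2+\frac1{nhp}\sum_{i=1}^nK\Big(\frac{U_i-u}h\Big)\psi_i+o_p\big(h^2+(nh)^{-1/2}\big).\tag{4}$$

*If moreover $nh^5=O(1)$, then*

$$(nh)^{1/2}\{\hat g(u;h,\hat{\boldsymbol\gamma})-g_0(u)-\beta(u)h^2\}\xrightarrow{D}N(0,\alpha^2(u)).\tag{5}$$

The proof is in Appendix A.1.

The fitted quantile evaluates $\hat g$ at a random point. A translation of the covariates removes this randomness, so $\hat g$ need not be differentiated.

**Theorem 2.** *Under the conditions of Theorem 1 at $u=\mathbf x_0^\top\boldsymbol\gamma_0$, including $nh^5=O(1)$,*

$$(nh)^{1/2}\{\hat\theta_\tau(\mathbf x_0)-\theta_\tau(\mathbf x_0)-\beta(u)h^2\}\xrightarrow{D}N(0,\alpha^2(u)).$$

The proof is in Appendix A.2.

## 4. Examples

In [1], (5) is asserted for every admissible bandwidth and without a moment condition. It fails in each example below, as verified in Appendix A.3. The examples play no part in the proofs of the theorems.

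In all three, $\tau=1/2$, $u=0$ and $y=g_0(U)+\varepsilon$, where $U$ is uniform on $[-1,1]$ and $\varepsilon\sim N(0,1)$ is independent of $U$. They satisfy (2), our (i)–(iv), and Assumptions (i)–(iv) of [1] (with the sign of the linear term in their (iii) corrected).

### 4.1. Example 1: large bandwidths

Suppose $nh^5\to\infty$ along a subsequence. Take $d=1$, so that the unit-norm and sign constraints of [1] force $\hat{\boldsymbol\gamma}=\boldsymbol\gamma_0=1$.

Choose a bounded, continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(h)\ge(nh^5)^{-1/4}$ along the subsequence. A least concave majorant provides one, since $h$ and $(nh^5)^{-1/4}$ both tend to zero. Let $g_0(0)=g_0'(0)=0$ and $g_0''(t)=\omega(|t|)$. Along the subsequence, the left side of (5) tends to $+\infty$ in probability.

### 4.2. Example 2: small bandwidths

Suppose $nh^2$ is bounded along a subsequence. Let $\mathbf x$ be uniform on the unit sphere of $\mathbb R^3$ and independent of $\varepsilon$, and let $g_0$ be smooth and zero on $[-1/2,1/2]$. Put

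$$\boldsymbol\gamma_0=(1,0,0)^\top,\qquad\boldsymbol\gamma_h=(\sqrt{1-h^2},h,0)^\top.$$

Along the subsequence, let $\hat{\boldsymbol\gamma}$ be whichever of the two gives the larger value of $\hat g(0;h,\cdot)$. Elsewhere let $\hat{\boldsymbol\gamma}=\boldsymbol\gamma_0$. Along the subsequence, the left side of (5) has a limit law with positive mean.

### 4.3. Example 3: fewer than six moments

Let $h=n^{-1/5}$, $h_k=2^{-k^2}$ and $B_k=\{|U|\le2h_k,\ k\le|\varepsilon|/h_k^2\le k+1\}$. With $Z\sim N(0,1)$ independent of $(U,\varepsilon)$, set

$$V=Z+\sum_{k\ge1}2k\,h_k^{-1/2}I(B_k),\qquad\mathbf x=(U,V)^\top,\qquad g_0(t)=t.$$

Take $\boldsymbol\gamma_0=(1,0)^\top$ and $\hat{\boldsymbol\gamma}=(\sqrt{1-1/n},\,n^{-1/2})^\top$. Then $E\|\mathbf x\|^q<\infty$ for every $0<q<6$. Along $n=h_k^{-5}$, however, the left side of (5) converges to $N(-1,\alpha^2(0))$.

Examples 2 and 3 concern the theorem under hypothesis (2), which is the only property of $\hat{\boldsymbol\gamma}$ that [1] uses to prove it. They make no claim about the output of a particular algorithm.

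## 5. Conclusions

The limit law of the link estimator follows from a law of large numbers in the plane, one bound on a sum of signs, and the subgradient inequality. For bounded covariates, (5) holds for all models satisfying (i)–(iv) and all estimators satisfying (2) if and only if $nh^2\to\infty$ and $nh^5=O(1)$. At $h=n^{-1/5}$, boundedness can be relaxed to a sixth moment, but not to a moment of lower order.

## Appendix

### A.1. Proof of Theorem 1

The dependence of $\hat{\boldsymbol\gamma}$ on the signs $\psi_i$ is handled by the following bound.

**Lemma.** *Let $\psi_1,\dots,\psi_N$ be independent and centered, with $|\psi_i|\le1$. Let $F_i:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $F_i(0)=0$, and put $G(t)=\sum_i\psi_iF_i(t_i)$. If $T\subset\mathbb R^N$ is a subspace of dimension at most $d$, then*

$$E\sup\{|G(t)|:t\in T,\ \|t\|_\infty\le\eta\}\le C_d\,\eta\sqrt N.$$

**Proof.** A centered variable with $|X|\le c$ satisfies $Ee^{\lambda X}\le e^{\lambda^2c^2/2}$ [15]. If each of $S_1,\dots,S_J$ is a sum of $N$ independent such variables, Jensen's inequality therefore gives

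$$E\max_j|S_j|\le\inf_{\lambda>0}\{\lambda^{-1}\log(2J)+\lambda Nc^2/2\}=c\sqrt{2N\log(2J)}.$$

By comparison of volumes, the ball in the statement has a $2^{-k}\eta$-net of at most $(1+2^{k+1})^d\le5^{kd}$ points for each $k\ge1$. Let $t^k$ be a point of this net nearest to $t$, and let $t^0=0$. Then $G(t)=\sum_{k\ge1}\{G(t^k)-G(t^{k-1})\}$. The $k$th term is one of at most $25^{kd}$ sums with $c=3\cdot2^{-k}\eta$. So the expected supremum is at most $\sum_k3\cdot2^{-k}\eta\sqrt{8kdN}$. □

Rescaling $K$ and $h$, we may assume that $K$ vanishes outside $[-1,1]$. The function $L(v)=K(v)(1,v)^\top$ is bounded and Lipschitz. Since $P\{y=g_0(U)\}=0$, model (1) gives $E(\psi_i|\mathbf x_i)=0$.

**Step 1: rescaling.** Put $s=\max\{h^2,(nh)^{-1/2}\}$, $m=nhs$ and $\delta_i=\mathbf x_i^\top(\hat{\boldsymbol\gamma}-\boldsymbol\gamma_0)$. Measured from the tangent line at $u$, the observations and the quantile curve become

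$$v_i=\frac{U_i-u}h,\qquad w_i=\frac{y_i-g_0(u)-g_0'(u)hv_i}s,\qquad r(v)=\frac{g_0(u+hv)-g_0(u)-g_0'(u)hv}s.$$

Estimating the index moves $(v_i,w_i)$ to $(\hat v_i,\hat w_i)=(v_i+\delta_i/h,\ w_i-g_0'(u)\delta_i/s)$. Up to (10), the choice of $s$ and the accuracy of $\hat{\boldsymbol\gamma}$ enter only through three facts:

(a) $s\to0$, $m\ge(nh)^{1/2}$, and $\sup_{|v|\le2}|r(v)|=O(1)$;

(b) $\max_i|\hat v_i-v_i|=o_p(1)$;

(c) $\#\{i:|\hat w_i-w_i|>\eta\}=o_p(m)$ for every $\eta>0$.

Fact (a) follows from (iv). Facts (b) and (c) are trivial if $\hat{\boldsymbol\gamma}=\boldsymbol\gamma_0$. Otherwise (b) follows from (2) and (D). For (c), work on the event $\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma_0\|\le An^{-1/2}$, whose probability is close to one for large $A$. Since $s\ge(nh)^{-1/2}$, each index counted has $\|\mathbf x_i\|>ch^{-1/2}$ for a constant $c>0$. By the sixth moment, $nP(\|\mathbf x\|>ch^{-1/2})=o(nh^3)$, and $nh^3\le m$. This proves (c).

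By (ii) and (iii), the density of $(v_i,w_i)$ is $hs\{p+o(1)\}$, uniformly on bounded sets. Hence, if the nonrandom functions $F_n$ are uniformly bounded and vanish outside a fixed bounded set,

$$\frac1m\sum_iF_n(v_i,w_i)=p\iint F_n(v,w)\,dv\,dw+o_p(1).\tag{6}$$

Indeed, the left side has mean $p\iint F_n+o(1)$ and variance $O(1/m)$.

For $\xi\in\mathbb R^2$ let $\ell_\xi(v)=\xi_1+\xi_2v$. Substituting $a=g_0(u)+s\xi_1$ and $b=g_0'(u)+s\xi_2/h$ turns (3) into a positive multiple of the convex function

$$Q(\xi)=\frac1{2m}\sum_iK(\hat v_i)\,\rho_\tau\big(\hat w_i-\ell_\xi(\hat v_i)\big).$$

A subgradient of $Q$ at $\xi$ is

$$D(\xi)=\frac1m\sum_iL(\hat v_i)\big[I\{\hat w_i<\ell_\xi(\hat v_i)\}-\tau\big]=\hat H(\xi)-\frac1m\sum_iL(\hat v_i)\psi_i,$$

where

$$\hat H(\xi)=\frac1m\sum_iL(\hat v_i)\big[I\{\hat w_i<\ell_\xi(\hat v_i)\}-I\{w_i<r(v_i)\}\big].$$

In the next two steps, fix $\eta\in(0,1)$. By (b), the event $\mathcal E=\{\max_i|\hat v_i-v_i|\le\eta\}$ has probability tending to one. On $\mathcal E$, only indices in $\mathcal I=\{i:|v_i|\le2\}$ contribute to the sums. Constants $C$ do not depend on $n$ or $\eta$.

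**Step 2: the signs.** Condition on the covariates. The vector $(\hat v_i-v_i)_{i\in\mathcal I}$ lies in the subspace $T=\{(\mathbf x_i^\top\mathbf z)_{i\in\mathcal I}:\mathbf z\in\mathbb R^d\}$, which is now nonrandom. Apply the Lemma to each coordinate of $t\mapsto L(v_i+t)-L(v_i)$, divided by the Lipschitz constant of $L$.

It follows that on $\mathcal E$ the norm of $\sum_i\{L(\hat v_i)-L(v_i)\}\psi_i$ is bounded by a variable whose mean is at most

$$C\eta\,E|\mathcal I|^{1/2}\le C\eta(nh)^{1/2}\le C\eta m.$$

Since $\eta$ is arbitrary, Markov's inequality gives

$$\frac1m\sum_iL(\hat v_i)\psi_i=\frac1m\sum_iL(v_i)\psi_i+o_p(1).\tag{7}$$

**Step 3: the count.** We show that for every $M$,

$$\sup_{\|\xi\|\le M}\Big\|\hat H(\xi)-p\int L(v)\{\ell_\xi(v)-r(v)\}\,dv\Big\|=o_p(1).\tag{8}$$

Let $H$ be $\hat H$ with all hats removed. For each fixed $\xi$, (6) gives $H(\xi)=p\int L(\ell_\xi-r)+o_p(1)$.

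Take a finite $\eta$-net of the ball $\|\xi\|\le M$, and let $\zeta$ be a net point within $\eta$ of $\xi$. The indices counted in (c) contribute $o_p(1)$ to $\hat H(\xi)-H(\zeta)$, uniformly in $\xi$. For every other $i\in\mathcal I$, on $\mathcal E$, the residuals $\hat w_i-\ell_\xi(\hat v_i)$ and $w_i-\ell_\zeta(v_i)$ differ by at most $(M+4)\eta$. So the $i$th summands of $m\hat H(\xi)$ and $mH(\zeta)$ differ in norm by at most

$$C\,I\{|v_i|\le2\}\Big[I\{|w_i-\ell_\zeta(v_i)|\le C\eta\}+\eta\,I\{|w_i|\le C\}\Big].$$

The first term covers a change in the sign of the residual. The second covers the change in $L$, which matters only when $w_i$ lies between $\ell_\zeta(v_i)$ and $r(v_i)$.

For each $\zeta$ this bound is a nonrandom function of $(v_i,w_i)$ with integral $O(\eta)$. Apply (6) at the finitely many net points, and note that the integral in (8) is Lipschitz in $\xi$. The supremum in (8) is then at most $C\eta+o_p(1)$. Since $\eta$ is arbitrary, (8) follows.

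**Step 4: the minimizer.** By (i), $\int L\ell_\xi=\Lambda\xi$, where $\Lambda=\operatorname{diag}(1,\mu_2)$ is positive definite. By (7) and (8), uniformly on bounded sets,

$$D(\xi)=p\Lambda(\xi-\xi^*)+o_p(1),\qquad\xi^*=\Lambda^{-1}\Big\{\int Lr+\frac1{pm}\sum_iL(v_i)\psi_i\Big\}.\tag{9}$$

Here $\xi^*=O_p(1)$ by (a), because the centered sum has second moment $O(nh)$.

Fix $\eta>0$. With probability tending to one, (9) gives $D(\xi)^\top(\xi-\xi^*)>0$ on the whole circle $\|\xi-\xi^*\|=\eta$. Every point outside this circle has the form $\xi+\lambda(\xi-\xi^*)$ with $\xi$ on the circle and $\lambda>0$. The subgradient inequality gives

$$Q\big(\xi+\lambda(\xi-\xi^*)\big)\ge Q(\xi)+\lambda D(\xi)^\top(\xi-\xi^*)>Q(\xi),$$

so no such point minimizes $Q$. Every minimizer is therefore $\xi^*+o_p(1)$. Taking first coordinates,

$$\hat g(u;h,\hat{\boldsymbol\gamma})-g_0(u)=s\int Kr+\frac1{nhp}\sum_iK(v_i)\psi_i+o_p(s).\tag{10}$$

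By (iv), $s\int Kr=\beta(u)h^2+o(h^2)$, which proves (4).

The variables $K(v_i)\psi_i$ are independent, centered and uniformly bounded. The variance of their sum is $nh\{\tau(1-\tau)f_U(u)\int K^2+o(1)\}$, which tends to infinity, so Lindeberg's theorem applies. When $nh^5=O(1)$, the remainder in (4) is $o_p((nh)^{-1/2})$, and (5) follows. □

### A.2. Proof of Theorem 2

At $u=\mathbf x_0^\top\hat{\boldsymbol\gamma}$, criterion (3) involves the covariates only through $(\mathbf x_i-\mathbf x_0)^\top\hat{\boldsymbol\gamma}$. Thus $\hat\theta_\tau(\mathbf x_0)$ is the link estimator at the fixed point $0$ in the model with covariates $\mathbf x_i-\mathbf x_0$ and link $g_0(\mathbf x_0^\top\boldsymbol\gamma_0+\cdot)$. This model inherits (i)–(iv). It also inherits (D), since (D) forces $n^{1/2}h\to\infty$. Apply Theorem 1. □

### A.3. Verification of the examples

We work along the stated subsequences. In every example $g_0(0)=\beta(0)=0$.

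**Example 1.** Use $s=h^2\omega(h)$ in Step 1, so that $(nh)^{1/2}s\to\infty$. Then

$$r(v)=\int_0^{|v|}(|v|-t)\frac{\omega(ht)}{\omega(h)}\,dt.$$

By concavity and monotonicity, the ratio lies between $\min(t,1)$ and $\max(t,1)$. Hence $0\le r\le4$ on $[-2,2]$ and $r(v)\ge|v|^3/6$ on $[-1,1]$. Facts (a)–(c) hold, and (10) gives

$$\hat g(0;h,\boldsymbol\gamma_0)/s\ge\tfrac16\int|v|^3K(v)\,dv+o_p(1).$$

Therefore $(nh)^{1/2}\hat g(0;h,\boldsymbol\gamma_0)\to\infty$ in probability.

**Example 2.** Every unit projection of $\mathbf x$ is uniform on $[-1,1]$, and $\|\boldsymbol\gamma_h-\boldsymbol\gamma_0\|\le2h=O(n^{-1/2})$. For large $n$, each observation with positive weight under either index has $y_i=\varepsilon_i$. By rotational symmetry, the known-index case of (4) therefore applies to both $\boldsymbol\gamma=\boldsymbol\gamma_0$ and $\boldsymbol\gamma=\boldsymbol\gamma_h$:

$$(nh)^{1/2}\hat g(0;h,\boldsymbol\gamma)=p^{-1}(nh)^{-1/2}\sum_iK(\mathbf x_i^\top\boldsymbol\gamma/h)\psi_i+o_p(1).$$

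Given $U=hv$, we have $\mathbf x^\top\boldsymbol\gamma_h/h=v\sqrt{1-h^2}+\sqrt{1-h^2v^2}\cos\Theta$, with $\Theta$ uniform on $[0,2\pi]$. The two statistics thus converge jointly to centered normal variables with equal variances and correlation

$$E\int K(v)K(v+\cos\Theta)\,dv\Big/\int K^2.$$

This is less than one by the Cauchy–Schwarz inequality, since $K$ equals none of its nontrivial translates. The maximum of the two limits therefore has positive mean.

**Example 3.** The events $B_k$ are disjoint and $P(B_k)\le2h_k^3$, so all moments of order $q<6$ are finite. Since $V$ depends on $\varepsilon$ only through $|\varepsilon|$, model (1) holds. If the second coordinate of $\boldsymbol\gamma$ is nonzero, the density of $\mathbf x^\top\boldsymbol\gamma$ is a Gaussian convolution. It is then positive and uniformly continuous, as [1] requires.

Let $n=h_k^{-5}$. Then $h=h_k$, $s=h^2=(nh)^{-1/2}$, $m=nh^3$, $r=0$, and

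$$w_i=\varepsilon_i/s,\qquad\hat w_i=w_i-h^{1/2}V_i+o(1)\quad\text{uniformly in }i.$$

Fact (a) holds, and the fourth moment gives (b). Moreover,

$$h^{1/2}\max_i|Z_i|=o_p(1),\qquad\max_{j<k}2j(h_k/h_j)^{1/2}\to0,\qquad n\sum_{j>k}P(B_j)=o(m).$$

So (c) holds for the observations outside $B_k$, and (9) would hold if $\hat w_i$ were reset to $w_i$ on $B_k$.

On $B_k$ we have instead $\hat w_i=w_i-2k+o_p(1)$ uniformly, with $k\le|w_i|\le k+1$. For bounded $\xi$, with probability tending to one, this shift changes the indicator in $D(\xi)$ from $0$ to $1$ when $w_i>0$ and leaves it unchanged when $w_i<0$. It therefore adds to $D(\xi)$ the term

$$\frac1m\sum_iL(\hat v_i)\,I\{|v_i|\le2,\ k\le w_i\le k+1\}=(p,0)^\top+o_p(1).$$

The equality follows from (b) and the mean and variance calculation for (6), which remains valid on this strip because $(k+1)s\to0$. Hence (9) holds with $\xi^*-(1,0)^\top$ in place of $\xi^*$, and Step 4 gives the limit $N(-1,\alpha^2(0))$. □
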